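# Convergence Analysis of Plug-and-Play Algorithms with Adaptive Kernel Denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-play (PnP) algorithms solve an inverse problem by alternating a data-fitting step with a denoiser. For kernel denoisers, such as the bilateral filter and non-local means, the standard convergence theory freezes the weights, which makes the denoiser linear. This paper determines when the PnP forms of half-quadratic splitting (HQS), ISTA and ADMM converge if the weights are recomputed at every iteration. With patchwise, doubly stochastic weights, the iterates converge for every linear least-squares problem and every initial point. This holds for all step sizes for HQS, and up to a sharp step-size threshold for ISTA and ADMM. Row-normalized patchwise weights have the same guarantee under a scaled form of HQS. With row normalization and no scaling, or with pixelwise weights, all three algorithms can oscillate forever at every step size. The proofs combine a descent argument from the analysis of blurring mean shift with a Łojasiewicz inequality that remains valid at infinity.

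## 1 Introduction

Plug-and-play (PnP) algorithms [2], [3] and regularization by denoising (RED) [4] use a denoiser in place of an explicit prior. This paper studies their convergence when the denoiser is a kernel smoother, such as the bilateral filter [5] or non-local means (NLM) [6].

Given $A\in\mathbb R^{d\times n}$ and $b\in\mathbb R^d$, let $f(u)=\frac12\|Au-b\|^2$. For a step size $\gamma>0$, let $\operatorname{prox}_{\gamma f}(x)$ be the minimizer of $\gamma f(u)+\frac12\|u-x\|^2$. Write $z_t$ for the input of the denoiser $D$ and $x_t=D(z_t)$ for its output. The three standard algorithms are

$$
\begin{aligned}
\text{HQS:}\quad & z_{t+1}=\operatorname{prox}_{\gamma f}(x_t),\\
\text{ISTA:}\quad & z_{t+1}=x_t-\gamma\nabla f(x_t),\\
\text{ADMM:}\quad & z_{t+1}=z_t-x_t+\operatorname{prox}_{\gamma f}(2x_t-z_t).
\end{aligned}\tag{1}
$$

HQS is also the fixed-point iteration of RED. In ADMM, $z_t-x_t$ is the scaled multiplier and $1/\gamma$ is the penalty parameter.

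A kernel denoiser has the form $D(z)=W(z)z$, where the stochastic matrix $W(z)$ is computed from similarities between patches of $z$. It is a self-attention layer with patches as tokens. The convergence theory for these denoisers [3], [8]–[11] treats $W$ as constant. For example, [10] adapts the weights for about ten iterations and then freezes them. This leaves open whether (1) converges with the actual, nonlinear denoiser.

The main contribution of this paper is an answer to this question. It depends on how the weights are normalized and applied.

- With patchwise, doubly stochastic weights, HQS always converges, and ISTA and ADMM converge whenever $\gamma\|A\|^2\le1$. No assumption is made on the rank of $A$, the bandwidth, the definiteness of the weights, or the boundedness of the iterates. The threshold $1$ is sharp.
- With patchwise, row-normalized weights, HQS always converges if its proximal step uses the metric defined by the row sums. Without this scaling, all three algorithms can fail on a signal with three pixels.
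- With pixelwise NLM, all three algorithms can fail on an inpainting problem, under either normalization.

The starting point is the analysis of blurring mean shift (BMS) by Yamasaki and Tanaka [1]. For $A=0$, each algorithm in (1) just repeats a smoothing step with recomputed weights, as BMS does.

Section 2 defines the denoisers, and Section 3 reviews earlier work. Section 4 states the results, Section 5 proves them, and Section 6 summarizes them.

## 2 Preparation

### 2.1 Basic Assumptions on Kernel

Let $[n]=\{1,\dots,n\}$ and $\|u\|_M^2=u^\top Mu$. The following is assumed throughout.

**Assumption 1.** The patch of $z\in\mathbb R^n$ at pixel $i$ is $P_iz=(z_{\pi_1(i)},\dots,z_{\pi_m(i)})^\top$, where $\pi_1,\dots,\pi_m$ are permutations of $[n]$, one of which is the identity. The kernel matrix is

$$K_{ij}(z)=w_{ij}\exp\bigl(-\tfrac12\|P_iz-P_jz\|^2\bigr).$$

The *window* $w$ belongs to the set $\mathcal K$ of symmetric matrices with entries in $[0,1]$ and unit diagonal.

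For an image with periodic boundary, the $\pi_s$ are shifts. The assumption implies $\sum_iP_i^\top P_i=mI$. Unit bandwidth is no restriction, since a bandwidth $h$ is removed by dividing $z$ and $b$ by $h$. The window is called *full* if all $w_{ij}=1$.

We use a symmetric form of Sinkhorn scaling [23]. For $\lambda\in\mathbb R^n$ and $K\in\mathcal K$, let

$$J(\lambda,K)=2\sum_i\lambda_i-\sum_{i,j}K_{ij}e^{\lambda_i+\lambda_j}.$$

**Proposition 1 (Balancing).** *For $K\in\mathcal K$, the function $J(\cdot,K)$ has a unique maximizer $\lambda(K)$, which is analytic and Lipschitz-continuous in $K$. The numbers $a_i=e^{\lambda_i(K)}$ satisfy $\sum_ja_iK_{ij}a_j=1$ and $1/n\le a_i\le1$.*

**Definition 1 (Kernel denoisers).** *Balanced normalization* takes $\lambda=\lambda(K(z))$, and *row normalization* takes $\lambda=0$. In both cases let $a_i=e^{\lambda_i}$, $\Pi_{ij}=a_iK_{ij}(z)a_j$, and

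$$G(z)=\frac1m\sum_{i,j}\Pi_{ij}P_i^\top P_j,\qquad S(z)=\frac1m\sum_{i,j}\Pi_{ij}P_i^\top P_i .$$

- The *patchwise* denoiser is $D(z)=S(z)^{-1}G(z)z$.
- The *pixelwise* denoiser is $D_i(z)=\sum_j\Pi_{ij}z_j\big/\sum_j\Pi_{ij}$.

The patchwise denoiser transfers whole patches and averages their overlaps. The pixelwise denoiser transfers only the center pixel. For $m=1$ the two coincide, and give the bilateral filter under row normalization and its symmetrization [7] under balanced normalization.

The matrix $S$ is the diagonal matrix of row sums of $G$. It equals $I$ under balanced normalization, and satisfies $I\preceq S\preceq nI$ under row normalization. In both cases $a_ia_j\ge\omega:=n^{-2}$.

### 2.2 Common Representation of the Algorithms

Let $H=\gamma A^\top A$ and $y=A^+b$, where $^+$ denotes the pseudoinverse. Since $\gamma\nabla f(u)=H(u-y)$, the algorithms (1) can be written as

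$$z_{t+1}-y=\alpha(H)(z_t-y)+\beta(H)(x_t-y),\tag{2}$$

with the following functions.

| | HQS | ISTA | ADMM |
|---|---|---|---|
| $\alpha(\tau)$ | $0$ | $0$ | $\tau/(1+\tau)$ |
| $\beta(\tau)$ | $1/(1+\tau)$ | $1-\tau$ | $(1-\tau)/(1+\tau)$ |

Since $\|\alpha(H)\|<1$ and $D$ is continuous, $(z_t)$ converges if and only if $(x_t)$ does.

Following the scaled algorithms for frozen weights in [10], we also consider *scaled HQS*:

$$z_{t+1}=\arg\min_u\ \gamma f(u)+\tfrac12\|u-x_t\|_{S(z_t)}^2 .\tag{3}$$

Here $\gamma=\infty$ is allowed, and means that the second term is minimized over $y+\ker A$. Under balanced normalization, scaled HQS is ordinary HQS.

## 3 Review of Previous Work

### 3.1 Convergence Guarantee for Frozen Weights

Sreehari et al. [3] observed that a constant symmetric $W$ with spectrum in $[0,1]$ is the proximal map of a convex function. Convex optimization then gives convergence of ADMM for every $\gamma$, and of ISTA for $\gamma\|A\|^2<2$.

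Gavaskar and Chaudhury [8] treated ISTA with non-symmetric kernel weights. The works [9], [10] handled such weights by a change of inner product, and Sinha et al. [11] proved linear rates. All of these results concern a linear denoiser.

### 3.2 Conditional Convergence Guarantees for Nonlinear Denoisers

Results for nonlinear denoisers send the denoising strength to zero [13], bound a Lipschitz constant [14], or construct the denoiser as a gradient step on a learned potential [15], [16]. They do not give a guarantee for (1) with the denoisers of Definition 1. The Lipschitz constants of these denoisers can be arbitrarily large (see Lemma 2), and ordinary NLM has a non-symmetric Jacobian, so it is not a gradient map [17].

The letter [12] is devoted to ISTA with adaptive kernels. Its text was not available to us, so we do not compare hypotheses. Theorems 5 and 6 show that any guarantee for the ordinary bilateral or NLM filter must restrict the problem or the initial point.

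### 3.3 Optimization View of Kernel Smoothing

Elad [18] interpreted the bilateral filter as a Jacobi step. Patch energies of the kind used here under row normalization appear in [19], [20]. Peyré et al. [21] minimize an energy jointly over the image and entropy-regularized weights, using an algorithm designed for that energy. Sander et al. [22] showed that Sinkhorn normalization gives attention a gradient structure that softmax normalization lacks.

Yamasaki and Tanaka [1] turned the optimization view of BMS into a convergence proof. A BMS step does not optimize the natural quadratic surrogate. It nevertheless improves the surrogate by a quadratic form with matrix $S+G$, and the self-weights make this matrix uniformly positive definite. The Łojasiewicz inequality then gives convergence of the iterates. Theorem 1 carries this mechanism over to (1) and (3).

BMS iterates stay in a compact set because their convex hulls are nested. A data-fitting step destroys this property, and the objective function below need not be coercive. Theorem 2 replaces the missing compactness.

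## 4 Convergence Analysis

### 4.1 Properties of Objective Function

With $\lambda$ chosen as in Definition 1, let

$$\Psi(K)=J(\lambda,K),\qquad \phi(z)=\frac1{2m}\Psi(K(z)).$$

**Proposition 2 (Potential of the patchwise denoiser).** *Under either normalization, $\phi$ is bounded and analytic. With $S=S(z)$ and $G=G(z)$, for all $u,z\in\mathbb R^n$,*

$$\phi(u)\le\phi(z)+\tfrac12u^\top(S-G)u-\tfrac12z^\top(S-G)z,\tag{4}$$

*and the patchwise denoiser satisfies*

$$\nabla\phi(z)=S\,(z-D(z))=\frac1m\sum_{i,j}\Pi_{ij}P_i^\top(P_iz-P_jz).\tag{5}$$

*Moreover, $S+G\succeq2\omega I$, and $\nabla\phi$ is Lipschitz-continuous on $\mathbb R^n$.*

The positive results hold in the following cases.

**Assumption 2.** The denoiser is patchwise, and one of the following holds.

- **(a1)** The algorithm is scaled HQS with $\gamma\in(0,\infty]$, under either normalization.
- **(a2)** The algorithm is ISTA or ADMM with $\gamma\|A\|^2\le1$, under balanced normalization.

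To each case we attach a subspace $\mathcal V_0$ and positive semidefinite matrices $Q$ and $E$.

| Case | $\mathcal V_0$ | $Q$ | $E$ |
|---|---|---|---|
| (a1), $\gamma<\infty$ | $\mathbb R^n$ | $H$ | $0$ |
| (a1), $\gamma=\infty$ | $\ker A$ | $0$ | $0$ |
| (a2), ISTA | $\operatorname{range}(I-H)$ | $H(I-H)^+$ | $0$ |
| (a2), ADMM | $\operatorname{range}(I-H)$ | $H(I-H)^+$ | $Q$ |

The objective function is

$$F(z)=\phi(z)+\tfrac12\|z-y\|_Q^2,$$

considered on $\mathcal V=y+\mathcal V_0$. Write $\nabla_{\mathcal V}F$ for the orthogonal projection of $\nabla F$ onto $\mathcal V_0$, and let $\Delta_t=z_{t+1}-z_t$. The choice of $Q$ in (a2) reflects the classical fact that a short gradient step on a convex function is the proximal map of another convex function [27].

**Proposition 3 (Gradient form of the algorithms).** *Under Assumption 2, if $z_t\in\mathcal V$, then $z_{t+1}\in\mathcal V$ and*

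$$\nabla F(z_t)+\bigl(S(z_t)+Q+E\bigr)\Delta_t\ \perp\ \mathcal V_0.\tag{6}$$

*Except for ADMM with $\gamma\|A\|^2=1$, one has $z_2\in\mathcal V$ for every $z_1$.*

### 4.2 Convergence Guarantee of Objective Sequence

**Theorem 1 (Descent property).** *Under Assumption 2, if $z_t\in\mathcal V$, then*

$$F(z_t)-F(z_{t+1})\ \ge\ \tfrac12\Delta_t^\top\bigl(S(z_t)+G(z_t)\bigr)\Delta_t\ \ge\ \omega\|\Delta_t\|^2 .$$

*In particular, $(F(z_s))_{s\ge t}$ is non-increasing and converges.*

### 4.3 Convergence Guarantee and Rate Bounds of Iterates

#### 4.3.1 Łojasiewicz Property

The classical inequality is local.

**Proposition 4 (Łojasiewicz [24]).** *Let $g$ be real analytic near a point $\bar z$ of a Euclidean space. There exist $c>0$ and $\vartheta\in[\frac12,1)$ such that $\|\nabla g(z)\|\ge c|g(z)-g(\bar z)|^{\vartheta}$ in a neighborhood of $\bar z$.*

Such inequalities can fail at infinity: gradient descent on $e^{-z^2}$ escapes. Kernel interactions have the opposite sign, so separating two patches raises the potential. This gives a global inequality above each level, which is the side a descent method needs.

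**Theorem 2 (Global one-sided Łojasiewicz inequality).** *Under Assumption 2, for every $F^*\in\mathbb R$ there exist $\theta\in[\frac12,1)$ and $\eta>0$ such that*

$$\|\nabla_{\mathcal V}F(z)\|\ge(F(z)-F^*)^\theta$$

*for all $z\in\mathcal V$ with $0<F(z)-F^*<\eta$.*

#### 4.3.2 Convergence Guarantee and Rate Bounds

**Theorem 3 (Convergence with adaptive weights).** *Under Assumption 2, for every $z_1\in\mathbb R^n$ one has $\sum_t\|\Delta_t\|<\infty$. The limit $\bar z$ of $(z_t)$ is a fixed point of the algorithm and a stationary point of $F$ on $\mathcal V$. Moreover:*

- **(b1)** *$\|z_t-\bar z\|=O(t^{-\nu})$ for some $\nu>0$.*
- **(b2)** *If the Hessian of $F|_{\mathcal V}$ at $\bar z$ is non-singular, the convergence is exponentially fast.*
- **(b3)** *If $A$ is injective and $\mathcal V=\mathbb R^n$, then for almost every $b$ the convergence is exponentially fast from every initial point.*

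One case of the unmodified classical algorithm is included. For inpainting, $A$ is diagonal with entries in $\{0,1\}$. ISTA with $\gamma=1$ then denoises and resets the observed pixels, which is (3) with $\gamma=\infty$. It therefore converges with the ordinary bilateral filter.

### 4.4 Non-Convergence in the Remaining Cases

We say that an algorithm *fails* on a problem if there is a non-empty open set of initial points from which neither $(z_t)$ nor $(x_t)$ converges. All examples below have $\|A\|=1$ and a positive semidefinite window.

**Theorem 4 (Sharpness of the step-size threshold).** *Consider ISTA or ADMM with any $\gamma>1$, under either normalization. The algorithm fails on a problem with $m=1$, a full window, and an invertible diagonal $A$.*

Adaptivity thus lowers the threshold on $\gamma\|A\|^2$ from $2$ to $1$ for ISTA, and from $\infty$ to $1$ for ADMM.

**Theorem 5 (Failure under row normalization).** *Consider HQS or ADMM with any $\gamma\in(0,\infty)$, or ISTA with any $\gamma\in(0,2)$. With the row-normalized bilateral filter, the algorithm fails on a problem with $n=3$ and an invertible diagonal $A$.*

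For $\gamma<2$, freezing the weights in this example at any time makes (2) a contraction in the maximum norm, because $|\alpha|+|\beta|<1$ on $(0,2)$. The failure is therefore caused by adaptivity.

**Theorem 6 (Failure of pixelwise NLM).** *Consider HQS with any $\gamma\in(0,\infty)$, or ISTA or ADMM with any $\gamma\in(0,2)$. With the pixelwise denoiser under either normalization, the algorithm fails on an inpainting problem with $m=3$, a full window, and two missing pixels.*

## 5 Proof of Theoretical Results

### 5.1 Proof of Propositions 1 and 2

*Proof of Proposition 1.* Since $J(\lambda,K)\le\sum_i(2\lambda_i-e^{2\lambda_i})$, a maximizer exists. The second derivative of $J$ in a direction $v\ne0$ is

$$-\sum_{i,j}K_{ij}e^{\lambda_i+\lambda_j}(v_i+v_j)^2,$$

which is negative because of the diagonal terms. The maximizer is therefore unique, and it is analytic in $K$ by the implicit function theorem. It is Lipschitz-continuous because $\mathcal K$ is compact and convex.

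Stationarity reads $\sum_ja_iK_{ij}a_j=1$. This gives $a_i^2\le1$ for all $i$, and then $1\le na_i$. ∎

*Proof of Proposition 2.* Boundedness and analyticity follow from Proposition 1.

Let $\lambda$ and $\lambda'$ be the vectors used at $z$ and $u$, respectively. Put $v=\lambda'-\lambda$ and

$$g_{ij}=\tfrac12\|P_iu-P_ju\|^2-\tfrac12\|P_iz-P_jz\|^2 .$$

With $\Pi$ evaluated at $z$, the inequality $e^s\ge1+s$ gives

$$
\begin{aligned}
\Psi(K(u))-\Psi(K(z))&=2\sum_iv_i-\sum_{i,j}\Pi_{ij}\bigl(e^{v_i+v_j-g_{ij}}-1\bigr)\\
&\le2\sum_iv_i\Bigl(1-\sum_j\Pi_{ij}\Bigr)+\sum_{i,j}\Pi_{ij}g_{ij}.
\end{aligned}
$$

The first sum on the last line vanishes, since either $v=0$ or $\Pi$ is stochastic. By the symmetry of $\Pi$,

$$u^\top(S\pm G)u=\frac1{2m}\sum_{i,j}\Pi_{ij}\|P_iu\pm P_ju\|^2 .\tag{7}$$

The minus sign in (7) gives (4). Both sides of (4) are smooth in $u$ and agree at $u=z$, so their gradients agree there. This is (5).

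With the plus sign in (7), the terms $i=j$ alone contribute at least $\frac{2\omega}m\sum_i\|P_iu\|^2=2\omega\|u\|^2$.

Finally, $K_{ij}(z)$, $a_i(K(z))$ and $K_{ij}(z)(P_iz-P_jz)$ are bounded and have bounded derivatives. Hence the right-hand side of (5) is Lipschitz-continuous. ∎

### 5.2 Proof of Proposition 3 and Theorem 1

*Proof of Proposition 3.* In case (a1), the minimizer in (3) lies in $\mathcal V$. By (5), its optimality condition is (6).

In case (a2), fix a unit eigenvector of $H$ with eigenvalue $\tau$. Let $\tilde z$ and $\tilde x$ be the components of $z_t-y$ and $x_t-y$ along it. If $\tau=1$, then (2) maps $\tilde z$ to $0$ for ISTA and to $\tilde z/2$ for ADMM. This proves the claims about $\mathcal V$.

If $\tau<1$, put $g=\tilde z-(1-\tau)\tilde x$. The component of $\nabla F(z_t)$ is $g/(1-\tau)$.

- For ISTA, the component of $\Delta_t$ is $-g$, and $I+Q$ has eigenvalue $1/(1-\tau)$.
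- For ADMM, it is $-g/(1+\tau)$, and $I+2Q$ has eigenvalue $(1+\tau)/(1-\tau)$.

In both cases (6) follows. ∎

*Proof of Theorem 1.* Evaluate $S$ and $G$ at $z_t$. Using (4), and then (6) with $\Delta_t\in\mathcal V_0$,

$$
\begin{aligned}
F(z_{t+1})-F(z_t)&\le\nabla F(z_t)^\top\Delta_t+\tfrac12\Delta_t^\top(S-G+Q)\Delta_t\\
&=-\tfrac12\Delta_t^\top(S+G+Q+2E)\Delta_t .
\end{aligned}
$$

Now use $Q,E\succeq0$ and $S+G\succeq2\omega I$. The objective values converge because $F$ is bounded below. ∎

### 5.3 Proof of Theorem 2

Suppose the claim is false. Then for each $k\ge2$ there is $u_k\in\mathcal V$ with

$$0<\ell_k:=F(u_k)-F^*<1/k,\qquad\|\nabla_{\mathcal V}F(u_k)\|<\ell_k^{\,1-1/k}.\tag{8}$$

Pass to a subsequence along which every pair $(i,j)$ is either *near*, meaning that $\|P_iu_k-P_ju_k\|$ is bounded, or *far*, meaning that it tends to infinity.

Let $K^0$ and $F^0$ be the kernel matrix and objective function obtained by setting $w_{ij}=0$ for all far pairs. The modified window is still in $\mathcal K$, so Proposition 2 applies to it. Put

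$$\kappa_k=\sum_{(i,j)\text{ far}}K_{ij}(u_k),$$

which tends to $0$. Constants $c,C$ below do not depend on $k$.

**Comparison of values.** Let $K=K(u_k)$ and $K^0=K^0(u_k)$, and let $\lambda$ be the vector used for $K$. Under either normalization,

$$\Psi(K^0)\ge J(\lambda,K^0)=\Psi(K)+\sum_{(i,j)\text{ far}}a_ia_jK_{ij}\ge\Psi(K)+\omega\kappa_k .$$

Also, $\Psi$ is Lipschitz-continuous on $\mathcal K$. Hence $\ell_k^0:=F^0(u_k)-F^*$ satisfies

$$\ell_k^0\ge\ell_k+\frac{\omega}{2m}\kappa_k,\qquad\ell_k^0\to0 .\tag{9}$$

**Comparison of gradients.** Fix $s\in(0,1)$, and compare the sums (5) for the two windows. The near terms differ only through the factors $a_ia_j$, so they differ by $O(\kappa_k)$. A far term with $r=\|P_iu_k-P_ju_k\|$ has norm at most a constant times

$$w_{ij}\,r\,e^{-r^2/2}\le C_s\bigl(w_{ij}e^{-r^2/2}\bigr)^s\le C_s\kappa_k^s .$$

Together with (9), this gives

$$\|\nabla F(u_k)-\nabla F^0(u_k)\|\le C(\ell_k^0)^s .\tag{10}$$

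**Reduction to a compact set.** The function $F^0$ is invariant under translation by the subspace

$$\mathcal N=\{v\in\mathcal V_0:\ Qv=0,\ \ P_iv=P_jv\text{ for all near }(i,j)\}.$$

Since $\phi$ and $F(u_k)$ are bounded, $Q(u_k-y)$ is bounded. The near differences are bounded by definition. Thus every linear map defining $\mathcal N$ is bounded on the sequence $u_k-y\in\mathcal V_0$, and so this sequence is bounded modulo $\mathcal N$.

Along a further subsequence, there are points $\bar u_k\in u_k+\mathcal N$ that converge to some $\bar u\in\mathcal V$. By (9), $F^0(\bar u)=F^*$. Proposition 4, applied to $F^0|_{\mathcal V}$ at $\bar u$, gives for large $k$

$$\|\nabla_{\mathcal V}F^0(u_k)\|=\|\nabla_{\mathcal V}F^0(\bar u_k)\|\ge c(\ell_k^0)^\vartheta .$$

**Contradiction.** Choose $s\in(\vartheta,1)$ in (10). For large $k$,

$$\|\nabla_{\mathcal V}F(u_k)\|\ge c(\ell_k^0)^\vartheta-C(\ell_k^0)^s\ge(\ell_k^0)^s\ge\ell_k^s\ge\ell_k^{\,1-1/k},$$

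which contradicts (8). ∎

### 5.4 Proof of Theorem 3

We use the following standard argument [25], [26].

**Lemma 1.** *Let $\ell_t,\sigma_t\ge0$, $\theta\in[\frac12,1)$ and $c,C>0$. Suppose that $\ell_t-\ell_{t+1}\ge c\sigma_t^2$ and $\ell_t^\theta\le C\sigma_t$ for all large $t$. Then $\sum_{s\ge t}\sigma_s$ decays exponentially if $\theta=\frac12$, and is $O(t^{-(1-\theta)/(2\theta-1)})$ otherwise.*

*Proof.* If $\ell_t=0$ for some large $t$, all later $\sigma_s$ vanish. Otherwise, concavity gives

$$\ell_t^{1-\theta}-\ell_{t+1}^{1-\theta}\ge(1-\theta)\ell_t^{-\theta}(\ell_t-\ell_{t+1})\ge(1-\theta)\frac cC\,\sigma_t ,$$

so $\sum_{s\ge t}\sigma_s=O(\ell_t^{1-\theta})$.

Also, $\ell_t-\ell_{t+1}\ge c'\ell_t^{2\theta}$ with $c'=c/C^2$. For $\theta=\frac12$ this is exponential decay. For $\theta>\frac12$, convexity gives $\ell_{t+1}^{1-2\theta}-\ell_t^{1-2\theta}\ge(2\theta-1)c'$, so $\ell_t=O(t^{-1/(2\theta-1)})$. ∎

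**The case $z_2\in\mathcal V$.** Let $F^*=\lim_tF(z_t)$, $\ell_t=F(z_t)-F^*$ and $\sigma_t=\|\Delta_t\|$. Theorem 1 gives the first hypothesis of Lemma 1. By (6) and $S\preceq nI$, one has $\|\nabla_{\mathcal V}F(z_t)\|\le C\sigma_t$, so Theorem 2 gives the second.

Hence the trajectory has finite length, and (b1) holds. By continuity, the limit is a fixed point and satisfies $\nabla_{\mathcal V}F(\bar z)=0$.

**ADMM with $\gamma\|A\|^2=1$.** Write $z_t=\hat z_t+e_t$ with $\hat z_t\in\mathcal V$ and $e_t\perp\mathcal V_0$. Let $\hat\Delta_t=\hat z_{t+1}-\hat z_t$. The computation in Section 5.2 gives $e_{t+1}=e_t/2$ and

$$\nabla F(\hat z_t)+(I+2Q)\hat\Delta_t-\bigl(D(z_t)-D(\hat z_t)\bigr)\ \perp\ \mathcal V_0 .\tag{11}$$

The map $D=\mathrm{id}-\nabla\phi$ has a Lipschitz constant $\Lambda$. The proof of Theorem 1, with (11) in place of (6), therefore gives

$$
\begin{aligned}
F(\hat z_t)-F(\hat z_{t+1})&\ge\omega\|\hat\Delta_t\|^2-\Lambda\|e_t\|\,\|\hat\Delta_t\|\\
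&\ge\frac\omega2\|\hat\Delta_t\|^2-\frac{\Lambda^2}{2\omega}\|e_t\|^2 .
\end{aligned}
$$

Put $\sigma_t=\|\hat\Delta_t\|+\|e_t\|\ge\|\Delta_t\|$ and $F_t=F(\hat z_t)+M\|e_t\|^2$. For a large constant $M$, one has $F_t-F_{t+1}\ge\frac\omega4\sigma_t^2$. Let $F^*=\lim_tF_t$ and $\ell_t=F_t-F^*$. By Theorem 2 and (11), for large $t$,

$$\ell_t^\theta\le\max\{F(\hat z_t)-F^*,0\}^\theta+(M\|e_t\|^2)^\theta\le\|\nabla_{\mathcal V}F(\hat z_t)\|+\sqrt M\,\|e_t\|\le C\sigma_t .$$

Lemma 1 now yields the same conclusions as before.

**Proof of (b2) and (b3).** If the Hessian is non-singular, then near $\bar z$ in $\mathcal V$,

$$\|\nabla_{\mathcal V}F(z)\|\ge c\|z-\bar z\|\ge c'|F(z)-F(\bar z)|^{1/2}.$$

Lemma 1 then applies with $\theta=\frac12$, which proves (b2).

In (b3), $Q$ is invertible, and the stationary points solve $\nabla\phi(z)+Qz=QA^+b$. The linear map $b\mapsto QA^+b$ is onto. By Sard's theorem, $QA^+b$ is a regular value of the left-hand side for almost every $b$. For such $b$, every stationary point has a non-singular Hessian. ∎

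### 5.5 Proof of Theorems 4 and 6

Both examples place a rare patch between two large groups of nearly identical patches.

**Lemma 2.** *Let $\bar v\in\mathbb R^m$ have norm $\rho\ge2$. Consider points $v_0$ and $v_j$, $j\in\mathcal C_+\cup\mathcal C_-$, where $|\mathcal C_\pm|=N$, such that*

$$\|v_j\mp\bar v\|\le\rho^{-2}\quad(j\in\mathcal C_\pm),\qquad\|v_0\|\le\rho^2,\qquad v_0^\top\bar v\ge\rho/4 .$$

*Let $W$ be the stochastic matrix obtained from $K_{ij}=e^{-\|v_i-v_j\|^2/2}$ by either normalization. There is an absolute constant $C_0$ such that, for $N\ge N_0(\rho)$:*

- *each row $i\in\mathcal C_\pm$ has mass at most $C_0e^{-\rho/2}$ outside $\mathcal C_\pm$, and this also holds if $v_0$ is absent;*
- *row $0$ has mass at most $C_0e^{-\rho/2}$ outside $\mathcal C_+$.*

*If instead $v_0^\top\bar v\le-\rho/4$, the same holds with row $0$ concentrated on $\mathcal C_-$.*

*Proof.* Within a group, $K_{ij}\ge\frac12$. Under balanced normalization, put $s_\pm=\sum_{j\in\mathcal C_\pm}a_j$. The row sums give $a_is_\pm\le2$ for $i\in\mathcal C_\pm$, and summing over $i$ gives $s_\pm^2\le2N$. Hence

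$$1\le a_i(1+s_++s_-)\le4\sqrt N\,a_i .$$

It follows that $s_\pm\ge\sqrt N/4$, and so $a_i\le8/\sqrt N$.

Thus, under either normalization, $W_{ij}=K_{ij}\tilde a_j/\sum_lK_{il}\tilde a_l$, where $\tilde a_j\in[\frac14,8]$ for $j\ne0$ and $\tilde a_0\le\sqrt N$.

For a row $i\in\mathcal C_\pm$, its own group contributes at least $N/8$ to the denominator. The other group contributes at most $8Ne^{-\rho}$, and index $0$ contributes at most $\sqrt N$.

For row $0$, put $k_\pm=e^{-\|v_0\mp\bar v\|^2/2}$. For $j\in\mathcal C_\pm$, the numbers $\|v_0-v_j\|^2$ and $\|v_0\mp\bar v\|^2$ differ by at most $4$. So $\mathcal C_+$ contributes at least $e^{-2}Nk_+/4$, the group $\mathcal C_-$ at most $8e^2Nk_-$, and index $0$ at most $\sqrt N$. Here

$$k_-/k_+=e^{-2v_0^\top\bar v}\le e^{-\rho/2},\qquad k_+\ge e^{-(\rho^2+\rho)^2/2}.$$

Both claims follow for large $N$. The last statement follows by symmetry. ∎

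*Proof of Theorem 4.* Use one pixel with index $0$ and two groups $\mathcal C_\pm$ of $N\ge N_0(\rho)$ pixels each. Set $A_{00}=1$ and $y_0=0$. For $j\in\mathcal C_\pm$, set $A_{jj}=\gamma^{-1/2}$ and $y_j=\pm\rho$. Let $b=Ay$. From here on, subscripts denote pixels and a prime denotes the next iterate.

On the groups, $H_{jj}=1$. Since $\beta(1)=0$, the conditions $|z_j-y_j|\le\rho^{-2}$ are preserved by (2).

At pixel $0$, the coefficients are $\alpha=\alpha(\gamma)\in[0,1)$ and $\beta=\beta(\gamma)<0$. Put $u^*=|\beta|\rho/(1+\alpha)$. If $|z_0-u^*|\le1$, Lemma 2 gives $D_0(z)=\rho+o(1)$ uniformly as $\rho\to\infty$. Therefore

$$z_0'=\alpha z_0+\beta D_0(z)=-u^*+\alpha(z_0-u^*)+o(1),$$

and $|z_0'+u^*|\le1$ for large $\rho$. By symmetry, $z_0$ alternates forever between the disjoint intervals of radius $1$ around $u^*$ and $-u^*$. The set of admissible initial points has non-empty interior. ∎

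*Proof of Theorem 6.* Use a cyclic signal with patches $(z_{i-1},z_i,z_{i+1})$. We choose $\rho$ large, then $N\ge N_0(\rho)$, and then $R$ large. Put $B=\sqrt{\rho^2-1}$.

The observed signal $y$ is a concatenation of words of length four. There is one word $(R,*,*,R)$, whose middle pixels are missing, and $N$ copies of each of

$$(R,1,B,2R),\quad(R,-1,-B,2R),\quad(2R,-B,1,R),\quad(2R,B,-1,R).$$

Call the entries $R$ and $2R$ *markers*, and write $u,v$ for the current values of the missing pixels. Let $\mathcal T$ be the set of signals with $|u|,|v|\in[\frac12,2]$ and $|z_i-y_i|\le\eta:=\rho^{-2}/2$ at every observed pixel.

The *signature* of a patch records its nominal marker values and has $0$ in the other positions. On $\mathcal T$, patches with different signatures are at distance at least $R-\rho-2$. Their kernel weights, even when multiplied by $R$, tend to zero as $R\to\infty$. Pixel differences within a signature class stay bounded. By Proposition 1, deleting the weights between classes therefore changes $D(z)-z$ by $o(1)$ as $R\to\infty$, uniformly on $\mathcal T$.

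The classes are as follows.

- In a class centered at markers, all center pixels have the same nominal value.
- The classes $(0,0,2R)$ and $(2R,0,0)$ each consist of two groups as in Lemma 2, after subtracting the signature.
- The class $(R,0,0)$ consists of the patch at $u$ and two groups with $\bar v=(0,1,B)$. Here $v_0^\top\bar v=u+Bv$.
- The class $(0,0,R)$ consists of the patch at $v$ and two groups with $\bar v=(-B,1,0)$. Here $v_0^\top\bar v=v-Bu$.

For large $\rho$, the last two inner products have modulus at least $\rho/4$, and their signs are those of $v$ and $-u$, respectively. Lemma 2 then gives, for large $R$,

$$|D_i(z)-y_i|,\quad|D_u(z)-\operatorname{sgn}v|,\quad|D_v(z)+\operatorname{sgn}u|\ \le\ \eta+O(\rho e^{-\rho/2})$$

for every observed pixel $i$.

At an observed pixel, (2) gives

$$|z_i'-y_i|\le\bigl(|\alpha(\gamma)|+|\beta(\gamma)|\bigr)\eta+O(\rho e^{-\rho/2})\le\eta$$

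for large $\rho$, because $|\alpha(\gamma)|+|\beta(\gamma)|<1$. At a missing pixel, (2) copies the denoised value.

Hence $\mathcal T$ is invariant, and the signs of $(u',v')$ are those of $(v,-u)$. The signs cycle with period four while $|u|,|v|\ge\frac12$, so no trajectory in $\mathcal T$ converges. The set $\mathcal T$ has non-empty interior. ∎

### 5.6 Proof of Theorem 5

We make the iteration approximate an Euler scheme for a planar vector field just past a Hopf bifurcation.

**A planar trapping region.** Consider

$$X_\mu(p,q)=\bigl(-q-q^2,\ \ p+p^2+2pq+3q^2+\mu(p+q)\bigr)$$

and the polynomial

$$V=p^2+q^2+\tfrac{14}3p^3+6pq^2-\tfrac23q^3+3p^4-\tfrac72p^3q-\tfrac{17}2pq^3-8q^4 .$$

Expanding gives

$$\nabla V\cdot X_0=-\tfrac72(p^2+q^2)^2+O\bigl(\|(p,q)\|^5\bigr).$$

Choose a closed disc $\mathcal D$ around the origin, of radius less than $1$, on which $V>0$ and $\nabla V\cdot X_0<0$ away from the origin. Choose $v$ with $0<v<\min_{\partial\mathcal D}V$. Then fix $\mu>0$ so small that $\nabla V\cdot X_\mu<0$ on $\mathcal D\cap\{V=v\}$.

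The origin is the only zero of $X_\mu$ in $\mathcal D$. The Jacobian there has trace $\mu>0$ and determinant $1+\mu>0$, so both eigenvalues have positive real part. Hence there are a positive definite quadratic form $U$ and a small $u>0$ such that $\nabla U\cdot X_\mu>0$ on $\{U=u\}$ and $\{U\le u\}\subset\mathcal D\cap\{V<v\}$. The compact set

$$\mathcal A=\{(p,q)\in\mathcal D:\ V\le v,\ U\ge u\}$$

has non-empty interior and contains no zero of $X_\mu$.

**The inverse problem.** For small $\epsilon>0$, take

$$w_{12}=w_{23}=\sqrt e\,\epsilon,\qquad w_{13}=0,\qquad A=\operatorname{diag}(1,\epsilon^2,\epsilon^2).$$

Write $z_2-z_1=1+\epsilon\xi$, $z_2-z_3=1+\epsilon\zeta$ and $\delta(z)=D(z)-z$. Uniformly for bounded $\xi$,

$$K_{12}=\epsilon-\epsilon^2\xi+O(\epsilon^4),\qquad K_{12}\,(z_2-z_1)=\epsilon-\epsilon^3\xi^2+O(\epsilon^4).$$

The same formulas hold for $K_{23}$ and $K_{23}(z_2-z_3)$ with $\zeta$ in place of $\xi$. Dividing by the row sums gives

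$$
\begin{aligned}
\delta_1&=\tfrac{\epsilon}{1+\epsilon}+\epsilon^3(\xi-\xi^2)+O(\epsilon^4),\\
\delta_2&=-\tfrac{2\epsilon}{1+2\epsilon}+\epsilon^3(\xi^2+\zeta^2-2\xi-2\zeta)+O(\epsilon^4),\\
\delta_3&=\tfrac{\epsilon}{1+\epsilon}+\epsilon^3(\zeta-\zeta^2)+O(\epsilon^4).
\end{aligned}\tag{12}
$$

Let $z^*$ be the signal with $z_1^*=0$, $\xi=(7+\mu)/6$ and $\zeta=2/3$. Since $\alpha(\tau)+\beta(\tau)\ne1$ for $\tau>0$, we can choose $y$, and hence $b=Ay$, so that $z^*$ is a fixed point of (2). With $\alpha_i=\alpha(H_{ii})$ and $\beta_i=\beta(H_{ii})$, the iteration becomes

$$z_i'-z_i^*=(\alpha_i+\beta_i)(z_i-z_i^*)+\beta_i\bigl(\delta_i(z)-\delta_i(z^*)\bigr).\tag{13}$$

Here $|\alpha_1+\beta_1|<1$, and this number does not depend on $\epsilon$. For $i=2,3$, one has $\alpha_i=O(\epsilon^4)$ and $\beta_i=1+O(\epsilon^4)$.

**Rescaling.** Introduce coordinates $(s,p,q)$ by

$$z-z^*=\tfrac\epsilon3\,(\epsilon s,\ p+q,\ p).$$

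Then $\xi=\frac{7+\mu}6+\frac{p+q-\epsilon s}3$ and $\zeta=\frac{2+q}3$. Substituting into (12) gives

$$
\begin{aligned}
\delta_2(z)-\delta_2(z^*)&=\tfrac{\epsilon^3}9\bigl[(1+\mu)(p+q)-2q+(p+q)^2+q^2\bigr]+O(\epsilon^4),\\
\delta_3(z)-\delta_3(z^*)&=\tfrac{\epsilon^3}9\bigl[-q-q^2\bigr]+O(\epsilon^4),
\end{aligned}
$$

and $\delta_1(z)-\delta_1(z^*)=O(\epsilon^3)$. By (13), uniformly on $[-1,1]\times\mathcal A$,

$$s'=(\alpha_1+\beta_1)s+O(\epsilon),\qquad(p',q')=(p,q)+\tfrac{\epsilon^2}3\bigl(X_\mu(p,q)+O(\epsilon)\bigr).$$

For small $\epsilon$, the set $[-1,1]\times\mathcal A$ is invariant. Indeed, $|s'|\le1$. In fixed neighborhoods of $\{V=v\}$ and $\{U=u\}$, the step decreases $V$ and increases $U$, respectively. Elsewhere the step is too short to reach the boundary of $\mathcal A$.

Every step moves $(p,q)$ by at least $\frac{\epsilon^2}6\min_{\mathcal A}\|X_\mu\|>0$. Hence no trajectory in this set converges. ∎

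## 6 Conclusion

We analyzed PnP algorithms whose kernel weights are never frozen. The table summarizes the results. An entry "fails" means that a counterexample exists for each stated finite value of $\gamma\|A\|^2$.

| Denoiser | HQS (RED fixed point) | ISTA and ADMM |
|---|---|---|
| Patchwise, balanced | converges for all values (Thm. 3) | converge for values $\le1$ (Thm. 3); fail for all values $>1$ (Thm. 4) |
| Patchwise, row-normalized | fails for all values (Thm. 5); always converges when scaled (Thm. 3) | fail for all values (Thms. 4, 5) |
| Pixelwise, either normalization | fails for all values (Thm. 6) | fail for all values (Thms. 4, 6) |

The analysis covers Gaussian patch kernels and least-squares data terms. It does not cover the one-pass symmetrization of [3] or scaled forms of ISTA and ADMM. The limit in Theorem 3 is a stationary point of a non-convex function, and may depend on the initial point. The counterexamples are worst-case constructions, and do not indicate how often oscillation occurs on natural images.
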